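# Quantum Tunneling Between Convex Wells: At Most a Quadratic Speedup, and None Under Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum tunneling can beat stochastic gradient descent on landscapes with tall, thin barriers. We determine its advantage over all classical algorithms. Let a function on $\mathbb R^d$ be convex on each component of a sublevel set and arbitrary above that level, and let a quantum particle have energy below that level. We give a classical algorithm that finds every well the particle reaches in time $T$ at cost $\tilde O(T^2)$. The overhead is polynomial in the dimension, the condition numbers and the number of accessible energy levels, and the number of wells may be exponential. If the symmetries of the landscape permute the wells transitively, the cost is $\tilde O(T)$. The algorithm also follows the tunneling stage of a real-space quantum annealer at a cost quadratic in the inverse gap. Finally, we construct a double well on which the quadratic speedup is attained. All upper bounds come from one inequality: the tunneling rate across a cut is bounded by the geometric mean of two classical hopping probabilities, one for each direction.

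## 1 Introduction

Tunneling is one of the oldest reasons to hope that quantum computers can help with nonconvex optimization. A wave function governed by

$$i\partial_t\Phi=H\Phi,\qquad H=-h^2\Delta+f,\tag{1}$$

moves between the wells of $f$ even when its energy is below the barriers. Liu, Su and Li [LSL23] turned this into an algorithm, the *quantum tunneling walk* (QTW), which starts in one well, evolves under (1) and measures the position. They studied landscapes with several equally deep minima, which typically arise from a discrete symmetry. They showed that QTW finds the other minima faster than stochastic gradient descent (SGD) when the barriers are tall and thin.

SGD is only one competitor. The separation from all classical algorithms in [LSL23] supplies the walk with an initial state that, as its authors point out, cannot be prepared with polynomially many queries. This leaves the basic question open.

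**Question 1.1.** *How large is the speedup of tunneling over the best classical algorithm?*

The existing evidence points both ways. Isakov et al. [IMS+16] used instanton calculus and simulations to argue that path-integral Monte Carlo crosses a barrier with tunnel splitting $\Delta E$ in time $\Delta E^{-2}$. For some other Monte Carlo schemes, the scaling $\Delta E^{-1}$ has been observed on symmetric models [IMS+16, IGP+18]. Crosson and Harrow [CH16] proved that simulated quantum annealing is efficient on the spike problem.

On the other hand, these methods face topological obstructions [HF13], and interference between tunneling paths can make them exponentially slower than $\Delta E^{-2}$ [AA17]. General stoquastic Hamiltonians [GHV21] and general Schrödinger operators [LWWZ25] give superpolynomial oracle speedups.

The closest work to ours is that of Shen et al. [SHO+26]. By a partly nonrigorous Kramers-type analysis, they find that a path-integral version of SGD escapes with twice the Agmon distance in the exponent, which is the $\Delta E^{-2}$ scaling. They leave open an advantage for nonseparable potentials and for coherent tunneling along many paths.

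Since QTW runs in time of order $\Delta E^{-1}$, even a general $\Delta E^{-2}$ law would leave it a quadratic advantage.

**Question 1.2.** *Does any advantage remain on the symmetric landscapes for which QTW was designed?*

**Contributions.** We answer both questions in the *tunneling regime*, defined by Assumptions 2.1 and 2.2. The function $f$ is convex on each component of $\{f<b\}$, and these components are the wells. Nothing is assumed about the shape of $f$ above $b$. The energy lies below $b$ by at least the Airy scale of a turning point, up to a logarithm. A single parameter $\Lambda$ bounds the dimension, the condition numbers and the effective number of accessible levels. The bounds are non-asymptotic and do not depend on the number of wells.

**Theorem 1.1** (Tunneling walks, informal version of Theorem 4.1). *In the tunneling regime, a classical algorithm finds every well that QTW reaches by time $T$ at cost $\mathrm{poly}(\Lambda)\,\tilde O((bT)^2)$. If the isometries preserving $f$ act transitively on the wells, the cost is $\mathrm{poly}(\Lambda)\,\tilde O(bT)$.*

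For comparison, the implementation of QTW in [LSL23] makes $\tilde O(\|f\|_\infty T)$ queries, and $\|f\|_\infty\ge b$. Our theorem allows excited initial states, and initial states that depend on $f$ in any way.

**Theorem 1.2** (Annealing, informal version of Theorem 4.2). *Suppose that $h$ is lowered within the tunneling regime and the spectral gap stays above $g_{\min}$. From a well occupied by the initial ground state, a classical algorithm finds the wells occupied by the final ground state at cost $\mathrm{poly}(\Lambda)\,\tilde O((b/g_{\min})^2)$.*

This is the same power of the gap that a constant-speed annealer pays at a Landau–Zener crossing.

**Theorem 1.3** (Optimality, informal version of Theorem 4.3). *There are double wells in the tunneling regime, with $\Lambda=\mathrm{poly}(d)$, on which QTW started from a fixed Gaussian finds the second well in time $d^{d/8}e^{O(d)}$. Every classical algorithm needs $d^{d/4}e^{-O(d)}$ queries.*

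The classical algorithm is a form of basin hopping [WD97]. It samples path integrals only inside a convex well, where they are log-concave [BL76], and it crosses barriers by blind Gaussian jumps. It never deforms a path through a barrier, so topological obstructions do not affect it.

Split the energetically relevant wells into two groups $S$ and $S'$. Let $p(S,S')$ be the total probability that one classical trial hops from $S$ to $S'$. Our main estimate (Theorem 3.1) is

$$\text{tunneling rate between }S\text{ and }S'\ \le\ \mathrm{poly}(\Lambda)\,b\,\sqrt{p(S,S')\,p(S',S)}.\tag{2}$$

Discarding the return probability gives the quadratic law. Symmetry lets us make both probabilities small at once, which gives the linear law.

**Main Message.** *Up to polynomial overhead, tunneling between convex wells outperforms classical search only across a cut that is much easier to cross in the opposite direction. Even then the gain is at most quadratic, however tall and thin the barrier is.*

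Filling in wells and comparing spectral subspaces goes back to Helffer and Sjöstrand [HS84]. The geometric mean of a Markov kernel and its transpose is Szegedy's discriminant [Sze04]. The new step is to dominate the exact eigenfunctions pointwise, including their exponentially small tails, by the discriminant of a chain that can be run in polynomial time.

**Organization.** Section 2 states the assumptions. Section 3 defines the classical algorithm and makes (2) precise. Section 4 derives the three theorems, and Section 5 discusses their scope. The longer proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean, $L^2$ and operator norms, and $\mathbb B(x,r)$ for an open ball. Integral operators are identified with their kernels, and $Q(x,X)=\int_XQ(x,y)\,dy$. Inequalities between functions or kernels hold pointwise almost everywhere. The kernel of $e^{th^2\Delta}$ is

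$$\Gamma_t(x,y)=(4\pi h^2t)^{-d/2}e^{-\|x-y\|^2/(4h^2t)}.$$

The *cost* of a classical algorithm counts evaluations of $f$ and arithmetic operations on real numbers. The notation $\tilde O$ hides polylogarithmic factors.

### 2.2 Classical preparations

**Assumption 2.1** (Convex wells). The function $f\ge0$ is $C^2$. The set $\{f<b\}$ has diameter at most $D$ and finitely many connected components $W_1,\dots,W_N$, called *wells*. Each well is convex, and on it $f$ is convex with $\|\nabla f\|\le G$.

For a set $S$ of wells, let $W_S=\bigcup_{j\in S}W_j$. Since $f=b$ on $\partial W_j$,

$$x\in W_j,\ f(x)\le b-t\quad\Longrightarrow\quad\mathbb B(x,t/G)\subset W_j.\tag{3}$$

To *find* a well means to output a point in it. We use the standard algorithms for log-concave functions.

**Lemma 2.1** ([LV06, LV07]). *Let $F$ be a log-concave function on $\mathbb R^k$, given by an evaluation oracle. Suppose that for known $z,r_0,r_1,B$, it is supported in $\mathbb B(z,r_1)$ and is at least $e^{-B}\sup F$ on $\mathbb B(z,r_0)$. Each of the following tasks costs $\mathrm{poly}(k,B,\log(r_1/r_0),\log(1/\zeta))$:*

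- *sampling from $F/\int F$ with total variation error $\zeta$;*
- *estimating $\int F$ within a factor $2$, with probability $1-\zeta$;*
- *finding a point where $F\ge\frac12\sup F$, with probability $1-\zeta$.*

### 2.3 Quantum preparations

Let $H_j^{\rm D}$ be $-h^2\Delta+f$ on $W_j$ with Dirichlet boundary conditions. We measure the number of levels accessible at energy $E$, with resolution $1/\beta$, by

$$Z=\sum_{j=1}^N\operatorname{tr}e^{-\beta(H_j^{\rm D}-E)}.$$

**Assumption 2.2** (Tunneling regime). The numbers $h,E,\gamma,\beta>0$ and the integer $\Lambda\ge10$ satisfy

$$E\le b-6\gamma,\qquad\beta\gamma\ge1,\qquad\max\Big\{d,\ \beta b,\ \frac{GD}{\gamma},\ \ln\frac{D\sqrt b}{h},\ Z\Big\}\le\Lambda,$$

and

$$\gamma^{3/2}\ge2(c_0+1)\,hG\ln\Lambda.\tag{4}$$

Here $c_0\ge6$ is a sufficiently large absolute integer constant.

Condition (4) asks for an energy margin of order $(hG\ln\Lambda)^{2/3}$. A wall of that height and slope $G$ has Agmon length $O(h\ln\Lambda)$, so thin barriers are allowed. For tunneling between local ground states, $Z$ counts only the wells that are nearly resonant with the lowest one.

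**Lemma 2.2.** *Let $\mu\le b$ be the least eigenvalue of $\bigoplus_jH_j^{\rm D}$, and let $0<g\le h^2/D^2$. Let $N_g$ be the number of wells whose Dirichlet ground energy is at most $\mu+g$. If $\beta\ge1/b+(1+d\ln(D\sqrt b/h))/g$ and $E\le\mu+2/\beta$, then $Z\le e^2(N_g+1)$.*

*Proof.* The first two eigenvalues of $H_j^{\rm D}$ differ by at least $3\pi^2h^2/D^2$ [AC11]. Hence exactly $N_g$ levels lie in $[\mu,\mu+g]$. Comparison with the free heat kernel gives $\sum_\lambda e^{-\lambda/b}\le(D\sqrt b/h)^d$, where the sum runs over all levels. Therefore

$$\sum_{\lambda>\mu+g}e^{-\beta(\lambda-\mu)}\le e^{-(\beta-1/b)g}\,e\,(D\sqrt b/h)^d\le1.\qquad\square$$

**Remark 2.1.** The Euclidean setting of [LSL23, Theorem 1.1] has $N$ nondegenerate, resonant global minima and small $h$. Assumption 2.1 then holds for small $b$. Lemma 2.2 gives Assumption 2.2 for small $h$, with $\Lambda=\mathrm{poly}(d,N,GD/b,D\sqrt b/h)$.

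From now on both assumptions are in force, and their parameters are given to the classical algorithm. We set $\epsilon=\Lambda^{-c_0}$, so that (4) implies $\gamma^{3/2}\ge2hG\ln(4/\epsilon)$. Note that $b/\gamma\le\beta b\le\Lambda$.

We write $a\lesssim a'$ if $a\le\Lambda^ca'$ for an absolute constant $c$ **that does not depend on $c_0$**. The constant $c_0$ is fixed last. This makes each of the finitely many quantities shown to be $\lesssim\sqrt\epsilon$ as small as needed.

We freely use the Feynman–Kac formula [Sim79], the min–max principle and the IMS localization formula [Sim83]. For continuous $V\ge f$, the spectrum of $-h^2\Delta+V$ below $b$ is discrete.

## 3 Path-Integral Basin Hopping

### 3.1 A two-well example

This subsection is motivation only. Let $\phi_1,\phi_2$ be the ground states of two resonant wells, each computed with the other well filled in. In the barrier the potential exceeds the energy. Propagation through it is therefore bounded by a multiple of a symmetric Markov kernel $J$, a Brownian jump of random duration. The coupling between the wells is then controlled by

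$$\int_{W_1}\!\int_{W_2}\phi_1(x)J(x,y)\phi_2(y)\,dy\,dx\le\Big(\int_{W_1}\phi_1^2\,J(\cdot,W_2)\Big)^{1/2}\Big(\int_{W_2}\phi_2^2\,J(\cdot,W_1)\Big)^{1/2}.$$

Each integral on the right is the probability that a sample from one ground state jumps into the other well.

This does not yet give an algorithm. The state $\phi_1$ depends on the nonconvex exterior of its well, and its tails must be reproduced on exponentially rare events. The particle may also pass virtually through exponentially many other wells. The chain defined next handles both difficulties.

### 3.2 Definition of the algorithm

Define the regions

$$K_j=W_j\cap\{f\le b-\gamma\},\qquad U_j=W_j\cap\{f<b-3\gamma\},\qquad\mathcal B=\{f\ge b-2\gamma\}.$$

Let $U_S=\bigcup_{j\in S}U_j$ and $U=\bigcup_jU_j$. Let $K$ be the union of those $K_j$ for which $U_j\neq\emptyset$. Put $n=2\Lambda^5$ and $\tau=\beta/n$, and define

$$J=\int_0^\infty\gamma e^{-\gamma t}\,\Gamma_t\,dt,\qquad A_j(x,y)=\mathbf 1_{K_j}(x)\,\Gamma_\tau(x,y)\,e^{-\tau\left(\frac{f(x)+f(y)}2-E\right)}\,\mathbf 1_{K_j}(y).$$

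The operator $A_j$ is positive semidefinite. Let $Z_j=\operatorname{tr}A_j^n$. When $Z_j>0$, let $\nu_j(x)=A_j^n(x,x)/Z_j$. This is the law of one bead of a closed $n$-bead chain in $K_j$.

Call well $j$ *active* if $U_j\ne\emptyset$ and $Z_j\ge e^{-4}$.

**Lemma 3.1** (Few wells are active). *We have $\sum_jZ_j\le e^2\Lambda$. In particular, at most $e^6\Lambda$ wells are active.*

**Definition 3.1** (Trial). A trial from well $j$ draws $x\sim\nu_j$. It then repeatedly applies one of the following four moves, chosen uniformly at random.

1. *Stop.*
2. *Kick.* Move to a sample from $J(x,\cdot)$.
3. *Greedy kick.* Draw $1/\epsilon$ independent samples from $J(x,\cdot)$, and move to the first one with the smallest value of $f$.
4. *Relax.* Suppose $x\in K_i$. Draw $m\ge1$ with probability $\pi_m=(e^{1/n}-1)e^{-m/n}$, and draw $l$ uniformly from $\{0,\dots,\Lambda^2-1\}$. With $x_0=x$, draw an open chain $x_1,\dots,x_{(l+1)m}$ with density proportional to $\prod_sA_i(x_{s-1},x_s)$. Move to $x_m$.

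The trial also ends when it leaves $K$.

Let $P$ be the kernel of the relax move. Let $Q$ be the sub-Markov kernel of one step on $K\times K$. Let $p_{jk}$ be the probability that a trial from $j$ visits $K_k$, and put

$$p(S,S')=\sum_{j\in S,\,k\in S'}p_{jk}.$$

**Definition 3.2** (The algorithm $\mathrm{PBH}(\theta)$). The input is a point of $K_1$, and well 1 counts as visited. Whenever an unlisted well is visited, estimate its $Z_j$ within a factor 2, and add it to the list if the estimate is at least $e^{-4}/2$. Run $\lceil\Lambda^2/\theta\rceil$ trials from each listed well. Output all visited points.

Let $\mathcal G_\theta$ be the directed graph on the active wells with an arc $j\to k$ whenever $p_{jk}\ge\theta$.

**Proposition 3.1** (Cost). *For $0<\theta\le1/2$, the algorithm $\mathrm{PBH}(\theta)$ can be implemented at cost $\Lambda^{O(1)}\tilde O(1/\theta)$. With probability at least $0.9$, no arc of $\mathcal G_\theta$ leads from a visited well to an unvisited one. The failure probability can be reduced to any fixed inverse power of $\Lambda$ within the same form of cost bound.*

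Lemma 3.1 and Proposition 3.1 are proved in Appendices A.1 and A.2.

### 3.3 Domination of eigenfunctions

For a sub-Markov kernel $Q$, write $Q^\sharp(x,y)=\sqrt{Q(x,y)Q(y,x)}$.

**Lemma 3.2.** *If $u,u'\ge0$ are supported in $X$ and $X'$ respectively, then for every $k\ge1$,*

$$\langle u,(Q^\sharp)^ku'\rangle^2\le\int u^2\,Q^k(\cdot,X')\cdot\int u'^2\,Q^k(\cdot,X).$$

*In particular, $\|\mathbf 1_{X'}(Q^\sharp)^ku\|^2\le\int u^2\,Q^k(\cdot,X')$ and $\|Q^\sharp\|\le1$.*

*Proof.* Apply Cauchy–Schwarz over paths $(x_0,\dots,x_k)$ with $x_0\in X$ and $x_k\in X'$. The two factors are $u(x_0)\prod_i\sqrt{Q(x_{i-1},x_i)}$ and $u'(x_k)\prod_i\sqrt{Q(x_i,x_{i-1})}$. For the last claims, bound the second integral by $\|u'\|^2$. $\square$

The next lemma controls motion between wells. Its bound contains neither $d$ nor $N$.

**Lemma 3.3** (Entering a well). *Let $S$ be any set of wells. If $x\in\mathcal B\cup W_S^c$, then $J(x,U_S)\le\epsilon$. Consequently $\|\mathbf 1_{\mathcal B\cup W_S^c}J\mathbf 1_{U_S}\|\le\sqrt\epsilon$, and*

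$$(\mathbf 1_{\mathcal B}(x)+\epsilon)\,J(x,y)\le11\sqrt\epsilon\,Q^\sharp(x,y)\qquad(x\in K,\ y\in U).\tag{5}$$

Motion inside a well is controlled by the relax move, without any spectral gap.

**Lemma 3.4** (Relaxation). *If $U_j\neq\emptyset$ and $\alpha\ge\max\{\|A_j\|,1/2\}$, then*

$$\sum_{m\ge1}e^{-m/n}\alpha^{-m}A_j^m\le en\Lambda^2P^\sharp.$$

For the rest of this section and in Appendix A, let $H=-h^2\Delta+V$, where $V\ge f$ is any continuous potential. The trial is still defined from $f$. This extra freedom is needed for annealing.

Partition the active wells into $S$ and $S'$. With $w=(b-3\gamma-f)_+$, fill in one group or the other:

$$H_S=H+w\mathbf 1_{W_{S'}},\qquad H_{S'}=H+w\mathbf 1_{W_S}.$$

**Proposition 3.2** (Domination). *Let $\phi$ and $\phi'$ be normalized eigenfunctions of $H_S$ and $H_{S'}$, with eigenvalues at most $E+1/\beta$. Then:*

(a) $\|\mathbf 1_{W_S^c}\phi\|\lesssim\sqrt\epsilon$;

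(b) $\|\mathbf 1_{U_{S'}}\phi\|\lesssim\sqrt{p(S,S')}$;

(c) $\langle|\phi|,|\phi'|\rangle\lesssim\sqrt{p(S,S')\,p(S',S)}$.

*Parts (a) and (b) involve only $\phi$. They hold for $\phi'$ with $S$ and $S'$ exchanged.*

The two lemmas and the proposition are proved in Appendices A.3–A.5.

### 3.4 The geometric-mean law

To pass from eigenfunctions to dynamics, we first count the low-lying levels.

**Lemma 3.5** (Counting). *The number of eigenvalues of $H$ in $(-\infty,E+1/\beta]$ is at most the number of eigenvalues of $\bigoplus_jH_j^{\rm D}$ below $E+2/\beta$. The latter number is at most $e^2\Lambda$.*

The precise form of (2) says that the observable "the particle is in $W_S$" is close to an almost conserved quantity.

**Theorem 3.1** (Geometric-mean law). *For every partition of the active wells into $S$ and $S'$, there are $E_*\ge E$ and an operator $M$ on $\mathcal F=\operatorname{Ran}\mathbf 1(H\le E_*)$ such that*

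$$\|[H|_{\mathcal F},M]\|\lesssim b\sqrt{p(S,S')\,p(S',S)},$$

*and every unit vector $\psi\in\mathcal F$ satisfies*

$$\|(M-\mathbf 1_{W_S})\psi\|\le\Lambda^{-2},\qquad\|\mathbf 1_{(W_S\cup W_{S'})^c}\psi\|\le\Lambda^{-2}.$$

The errors $\Lambda^{-2}$ do not accumulate in time, so the theorem applies to exponentially long evolutions. Lemma 3.5 and Theorem 3.1 are proved in Appendices A.6 and A.7.

## 4 Comparison Between Quantum Tunneling and Classical Algorithms

### 4.1 Tunneling walks

Let $H=-h^2\Delta+f$, and fix $\delta\in[1/\Lambda,1]$. Let $\Phi$ be any unit vector with

$$\|\mathbf 1(H>E)\Phi\|\le\delta/5,\qquad\|\mathbf 1_{W_1^c}\Phi\|\le\delta/5.\tag{6}$$

Say that the walk *reaches* well $k$ by time $T$ if $\|\mathbf 1_{W_k}e^{-itH}\Phi\|\ge\delta$ for some $t\in[0,T]$. Put $\mathsf T=2+bT$.

**Theorem 4.1.** *Given a point of $K_1$, a classical algorithm finds, with probability at least $0.9$, all wells that the walk reaches by time $T$. Its cost is $\Lambda^{O(1)}\tilde O(\mathsf T^2)$. If the Euclidean isometries preserving $f$ act transitively on the wells, or just on the active wells, the cost is $\Lambda^{O(1)}\tilde O(\mathsf T)$.*

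*Proof.* By (6) and the last bound of Theorem 3.1, well 1 is active. Let $S$ be the set of wells reachable from 1 in $\mathcal G_\theta$, and let $S'$ consist of the other active wells. By Proposition 3.1, $\mathrm{PBH}(\theta)$ finds all of $S$ with probability at least $0.9$.

Take $M$ and $\mathcal F$ from Theorem 3.1, and let $\Psi$ be the projection of $\Phi$ onto $\mathcal F$. We have $\|\Phi-\Psi\|\le\delta/5$ and $\Lambda^{-2}\le\delta/10$. Also $\|[M,e^{-itH}]\|\le t\|[H,M]\|$ on $\mathcal F$. Thus

$$\|\mathbf 1_{W_S^c}e^{-itH}\Phi\|\le\tfrac{3\delta}{10}+\|(1-M)\Psi\|+t\|[H,M]\|\le\tfrac{4\delta}5+t\|[H,M]\|.\tag{7}$$

No arc leaves $S$, so Lemma 3.1 gives $p(S,S')\lesssim\theta$ and $p(S',S)\lesssim1$. Hence $\|[H,M]\|\lesssim b\sqrt\theta$. Take $\theta=\Lambda^{-c}\mathsf T^{-2}$ with $c$ large. Then (7) is less than $\delta$ for all $t\le T$, so every reached well lies in $S$.

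Now suppose that the action is transitive. An isometry preserving $f$ preserves the law of every move, so $\mathcal G_\theta$ is vertex-transitive. The sets $\mathcal R(j)$ of wells reachable from $j$ therefore all have the same size.

If $k\to j$ with $j\in S=\mathcal R(1)$, then $\mathcal R(j)\subset\mathcal R(k)\cap\mathcal R(1)$. The three sets coincide, so $k\in S$. Thus no arc enters $S$ either. It follows that $p(S',S)\lesssim\theta$ and $\|[H,M]\|\lesssim b\theta$, so $\theta=\Lambda^{-c}\mathsf T^{-1}$ suffices. $\square$

A quantum computer can in turn accelerate the classical algorithm. On symmetric landscapes this improves quadratically on the time dependence of QTW.

**Corollary 4.1.** *A quantum algorithm finds the same wells with $\Lambda^{O(1)}\tilde O(\mathsf T)$ evaluation queries in general, and with $\Lambda^{O(1)}\tilde O(\sqrt{\mathsf T})$ in the symmetric case.*

*Proof.* For a listed well, apply amplitude amplification [BHMT02] to the event that a trial visits an unlisted well that passes the listing test. If an arc of $\mathcal G_\theta$ leads from that well out of the list, the event has probability at least $\theta/2$. It is then produced with $\tilde O(\theta^{-1/2})$ coherent runs of the trial. The list has $O(\Lambda)$ entries, so after $O(\Lambda^2)$ such searches it contains $S$. $\square$

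### 4.2 Quantum annealing

Let $H(h)=-h^2\Delta+f$ have ground state $\psi_h$ and ground energy $E_0(h)$. Up to rescaling, lowering $h$ is the real-space adiabatic algorithm studied in [HOA+25].

**Theorem 4.2.** *Suppose that for every $h\in[h_1,h_0]$, the spectral gap of $H(h)$ is at least $g_{\min}$, and Assumption 2.2 holds with $E=E_0(h)+2/\beta$ and fixed $\gamma,\beta,\Lambda$. Suppose also that $\|\mathbf 1_{W_1}\psi_{h_0}\|\ge1/\Lambda$.*

*Given a point of $K_1$, a classical algorithm finds, with probability at least $0.9$, every well $k$ with $\|\mathbf 1_{W_k}\psi_{h_1}\|\ge1/\Lambda$. Its cost is $\Lambda^{O(1)}\tilde O((2+b/g_{\min})^2)$. It needs to know neither $E_0(h)$ nor the locations of the avoided crossings.*

The proof is in Appendix B.1. By Lemma 2.2, the theorem applies to landscapes with exponentially many wells, provided that for each $h$ only polynomially many are nearly resonant with the lowest one.

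### 4.3 A double well that attains the quadratic speedup

By (2), a quadratic speedup requires a hop that is hard in one direction and easy in the other. We obtain this by placing a small well beside a very wide one and tuning the two into resonance. The mechanism is that of analog quantum search [FG98, CG04].

**Theorem 4.3.** *For every large even $d$, there is a family of smooth functions $f_v$ on $\mathbb R^d$ with $\|f_v\|_\infty=O(d)$. Each has two wells with minimum value $0$, and satisfies Assumptions 2.1 and 2.2 with $h=1$ and $\Lambda=O(d^3)$. The first well does not depend on $v$. Moreover:*

1. *There are a Gaussian $\Phi$ satisfying (6) and a time $T\le d^{d/8}e^{O(d)}$, both independent of $v$, such that measuring $e^{-itH}\Phi$ at a uniformly random $t\in[0,T]$ gives a point of the second well with probability $1/2-o(1)$.*
2. *Any randomized algorithm that queries values and derivatives of $f_v$, and finds the second well with probability at least $1/3$ for every $v$, makes at least $d^{d/4}e^{-O(d)}$ queries.*

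The proof is in Appendix B.2. Thus the exponent 2 in Theorem 4.1 cannot be lowered.

## 5 Discussion

In the tunneling regime, the largest possible speedup of QTW over classical algorithms is quadratic, up to polynomial overhead. The walk needs resonant wells, and symmetry is the natural source of resonance. Theorem 4.1 shows that transitive symmetry also removes the speedup. The advantage over SGD found in [LSL23] is consistent with this, since basin hopping shares it.

The exponent in our overhead $\Lambda^{O(1)}$ is large, and we make no practical claim for the algorithm. The results also do not exclude speedups outside the tunneling regime, such as those in [LWWZ25, HOA+25]. Three questions remain.

- **Zero-point energy above the barrier.** Our energy $E$ includes the zero-point energy of all $d$ modes. Can the kicks be given a drift, so that (2) covers barriers that are forbidden only after the transverse zero-point energy is subtracted?
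- **Spin systems.** The transverse-field examples of [AA17] are not covered. What should replace convexity on the hypercube?
- **The margin.** Can superquadratic speedups occur when the energy is below $b$ but (4) fails?

## Appendix A. Technical Details for Path-Integral Basin Hopping

Put $\varrho=1/(\beta G)\le\gamma/G$. Then $\tau G\varrho=1/n$, $\tau b\le1$ and $\epsilon\le1/n$. By (4),

$$\frac{\varrho^2}{h^2\tau}=\frac n{\beta^3h^2G^2}\ge\frac{4n\ln^2(4/\epsilon)}{(\beta\gamma)^3}\ge8\Lambda^2\ln(4/\epsilon).$$

This gives two estimates for the Brownian motion generated by $h^2\Delta$. The first uses the reflection principle in each coordinate.

- **(S1)** A bridge of duration $\tau$ deviates from its mean path by $\varrho/2$ or more with probability at most $2d\,e^{-\varrho^2/(4dh^2\tau)}\le\epsilon$.
- **(S2)** If $\|x-y\|\ge\varrho/2$, then $\Gamma_\tau(x,y)\le2^{d/2}e^{-\varrho^2/(32h^2\tau)}\Gamma_{2\tau}(x,y)\le\epsilon\,\Gamma_{2\tau}(x,y)$.

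### A.1 Proof of Lemma 3.1

Let $x,y\in K_j$. The mean path of the bridge from $x$ to $y$ is a segment in $K_j$. By (3), a bridge that stays within $\varrho/2$ of its mean stays in $W_j$. By convexity, the integral of $f$ along it is at most $\tau(f(x)+f(y))/2+1/(2n)$. Feynman–Kac and (S1) give

$$e^{-\tau(H_j^{\rm D}-E)}(x,y)\ge(1-\epsilon)e^{-1/(2n)}A_j(x,y)\ge e^{-2/n}A_j(x,y).$$

Multiply $n$ such inequalities around a closed chain, integrate, and sum over $j$. This yields $\sum_jZ_j\le e^2Z\le e^2\Lambda$. $\square$

### A.2 Proof of Proposition 3.1

*Membership.* By convexity and (3), two points of $\{f\le b-\gamma/2\}$ lie in the same well exactly when $f\le b-\gamma/2$ at $4\Lambda+1$ equally spaced points of the segment joining them. This gives membership oracles for $K_j$ and for $W_j\cap\{f\le b-\gamma/2\}$. It also decides whether a well is already listed.

*An interior point.* Given $x\in K_j$, use Lemma 2.1 to maximize $e^{-f/\gamma}$ on $W_j\cap\{f\le b-\gamma/2\}$. This set contains $\mathbb B(x,\gamma/(2G))$. If $U_j\ne\emptyset$, we obtain $z$ with $f(z)\le b-2\gamma$, so that $\mathbb B(z,\gamma/G)\subset K_j$.

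If no such $z$ is found, we end the trial and do not list the well. If one is found although $U_j=\emptyset$, we continue, which can only add visits.

*Chains.* The open and closed chains with $k$ beads have log-concave densities on $K_j^k$. Let $t=h\sqrt\tau/D\le1$. Put $z'=x+t(z-x)$ for an open chain attached at $x$, and $z'=z$ for a closed chain. By convexity, $\mathbb B(z',t\gamma/G)\subset K_j$.

When all beads lie in this ball, consecutive points are within $3h\sqrt\tau$ of each other. The density there is thus at least $e^{-4k}$ times its supremum. Lemma 2.1 therefore samples the chains and estimates $Z_j$ at cost $\mathrm{poly}(k,\Lambda,\log(1/\zeta))$.

*Total cost.* If all estimates are correct, Lemma 3.1 bounds the length of the list by $4e^6\Lambda$. The length of a trial and the variable $m$ are geometric, so we may truncate them at $O(\log(1/\zeta))$ times their means. For $\zeta=(\theta/\Lambda)^{c}$ with $c$ large, all sampling, estimation and truncation errors together are negligible. The cost is then $\Lambda^{O(1)}\tilde O(1/\theta)$.

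Every visited active well is listed. A given arc out of it is missed with probability at most $e^{-\Lambda^2}$, and there are at most $(e^6\Lambda)^2$ arcs. Decreasing $\zeta$ and repeating the trials reduces the failure probability as claimed. $\square$

### A.3 Proof of Lemma 3.3

Let $\kappa=\sqrt\gamma/(2hG)$, so that $\kappa\gamma\ge\ln(4/\epsilon)$. Define $F=\cosh(\kappa(b-f))$ on $W_S$ and $F=1$ elsewhere. The gradient of $F$ vanishes on the boundary of each well, so $F$ is $C^{1,1}$. Also, $F-1$ has compact support.

On $W_S$, convexity gives $\Delta f\ge0$, and hence

$$\Delta F=\kappa^2\|\nabla f\|^2F-\kappa\sinh(\kappa(b-f))\,\Delta f\le\kappa^2G^2F.$$

So $(\gamma-h^2\Delta)F\ge\gamma F/2$ almost everywhere. Since $J=\gamma(\gamma-h^2\Delta)^{-1}$, we obtain $JF\le2F$.

Now $F\le e^{2\kappa\gamma}$ on $\mathcal B\cup W_S^c$, while $F\ge e^{3\kappa\gamma}/2$ on $U_S$. Markov's inequality gives $J(x,U_S)\le4e^{-\kappa\gamma}\le\epsilon$ for $x\in\mathcal B\cup W_S^c$. The norm bound follows from the Schur test.

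The plain kick gives $Q\ge J/4$ on $K\times K$, and so

$$J\le4Q^\sharp\quad\text{on }K\times K.\tag{8}$$

Let $x\in\mathcal B\cap K$ and $y\in U$. If exactly one of the samples of a greedy kick lands in $U$, that sample is chosen. Hence

$$Q(x,y)\ge\frac1{4\epsilon}J(x,y)(1-\epsilon)^{1/\epsilon-1}\ge\frac{J(x,y)}{4e\epsilon}.$$

Together with $Q(y,x)\ge J(x,y)/4$, this gives $J(x,y)\le4\sqrt{e\epsilon}\,Q^\sharp(x,y)$. Adding $\epsilon$ times (8) proves (5). $\square$

### A.4 Proof of Lemma 3.4

Fix $m$, and write $L=\Lambda^2$ and $a_l=A_j^{lm}\mathbf 1_{K_j}$. Given $m$ and $l$, the relax move has kernel

$$P_{m,l}(x,y)=A_j^m(x,y)\,\frac{a_l(y)}{a_{l+1}(x)}.$$

With $r_l=a_{l+1}/a_l$, it follows that

$$A_j^m(x,y)=P_{m,l}^\sharp(x,y)\sqrt{r_l(x)r_l(y)}.$$

The ratios $r_l$ telescope:

$$\prod_{l<L}r_l(x)=a_L(x)\le\|A_j(x,\cdot)\|\,\alpha^{Lm-1}|K_j|^{1/2}\le2e\Big(\frac{D^2}{h^2\tau}\Big)^{d/4}\alpha^{Lm}\le e^L\alpha^{Lm}.$$

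The last step uses $D^2/(h^2\tau)\le ne^{2\Lambda}$, $d\le\Lambda$ and $\Lambda\ge10$.

So for each pair $x,y$, some $l<L$ has $r_l(x)r_l(y)\le e^2\alpha^{2m}$. Hence $A_j^m\le e\alpha^m\sum_{l<L}P_{m,l}^\sharp$.

Finally, $P=\sum_{m,l}\pi_mL^{-1}P_{m,l}$, so Cauchy–Schwarz gives $\sum_{m,l}\pi_mL^{-1}P_{m,l}^\sharp\le P^\sharp$. The lemma follows because $\pi_m\ge e^{-m/n}/n$. $\square$

### A.5 Proof of Proposition 3.2

Let $\lambda$ be the eigenvalue of $\phi$, and put $v=|\phi|\mathbf 1_{U\setminus U_{S'}}$.

**Step 1: crossing the barrier.** We have $(H+w-\lambda)\phi=w\mathbf 1_{U\setminus U_{S'}}\phi$. Here $0\le w\le b$ and $V+w-\lambda\ge2\gamma$. Let $R=\int_0^\infty e^{-2\gamma t}\Gamma_t\,dt$. Feynman–Kac gives

$$|\phi|\le bRv\le(b/\gamma)Jv.\tag{9}$$

The integral formulas for $R$ and $J$ also give $R^2\le J/\gamma^2$ and $\Gamma_tJ\le e^{\gamma t}J$.

**Step 2: one time step in a well.** Fix $j\notin S'$ with $U_j\neq\emptyset$, and let $x\in K_j$. Apply Feynman–Kac to $|\phi|\le e^{\tau\lambda}e^{-\tau H_S}|\phi|$, and bound the potential from below by $f$. Split the paths from $x$ into three classes, writing $y$ for the endpoint.

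- *The path stays in $\mathbb B(x,\varrho)$ and $y\in K_j$.* Along it, $f\ge(f(x)+f(y))/2-\frac32G\varrho$. Since $\tau(\lambda-E)\le1/n$, these paths contribute at most $e^{3/n}A_j|\phi|$.
- *The path stays in $\mathbb B(x,\varrho)$ and $y\notin K_j$.* By (3), $y\in W_j$. Hence $f(y)>b-\gamma$ and $x\in\mathcal B$. These paths contribute at most $e\mathbf 1_{\mathcal B}\Gamma_\tau|\phi|$.
- *The path leaves $\mathbb B(x,\varrho)$.* By (S1) and (S2), these paths contribute at most $e\epsilon(\Gamma_\tau+\Gamma_{2\tau})|\phi|$.

By (9), the last two contributions are $\lesssim(\mathbf 1_{\mathcal B}+\epsilon)Jv$. Now (5) gives, on $K_j$,

$$|\phi|\le e^{3/n}A_j|\phi|+s,\qquad0\le s\lesssim\sqrt\epsilon\,Q^\sharp v.\tag{10}$$

**Step 3: many time steps in a well.** Suppose that $j$ is not active. Then $\|A_j\|\le Z_j^{1/n}\le e^{-4/n}$, so we may iterate (10) indefinitely. Lemma 3.4 with $\alpha=e^{-4/n}$ gives

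$$|\phi|\le\sum_{m\ge0}e^{3m/n}A_j^ms\lesssim s+P^\sharp s.$$

If instead $j\in S$, iterate (10) $n/2$ times:

$$|\phi|\le e^{3/2}A_j^{n/2}|\phi|+\sum_{0\le m<n/2}e^{3m/n}A_j^ms.$$

By Cauchy–Schwarz, $(A_j^{n/2}|\phi|)(x)\le\sqrt{A_j^n(x,x)}=\sqrt{Z_j\nu_j(x)}$. The sum is again $\lesssim s+P^\sharp s$, by Lemmas 3.1 and 3.4 with $\alpha=(e^2\Lambda)^{1/n}$.

Put $\Theta_S=\sum_{j\in S}\sqrt{Z_j\nu_j}$. Since $P^\sharp\le4Q^\sharp$, the two cases combine to give

$$v\le5\Theta_S+\eta\big(Q^\sharp+(Q^\sharp)^2\big)v,\qquad\eta\lesssim\sqrt\epsilon.\tag{11}$$

**Step 4: summing over sequences of wells.** For large $c_0$ we have $\eta\le1/4$. Since $\|Q^\sharp\|\le1$, iterating (11) yields

$$v\le5\sum_{k\ge0}\omega_k(Q^\sharp)^k\Theta_S,\qquad\omega_k\ge0,\quad\sum_k\omega_k\le2.\tag{12}$$

Here $\omega_k$ are the Taylor coefficients of $(1-\eta z-\eta z^2)^{-1}$. By the definition of a trial, for every $k\ge1$,

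$$\int\Theta_S^2\,Q^k(\cdot,W_{S'})\le e^2\Lambda\,p(S,S').\tag{13}$$

The same statements hold for $v'=|\phi'|\mathbf 1_{U\setminus U_S}$, with $S$ and $S'$ exchanged.

For (a), inequality (11) gives $\|\mathbf 1_{W_S^c}v\|\le2\eta$. By (9) and Lemma 3.3,

$$\|\mathbf 1_{W_S^c}\phi\|\le(b/\gamma)(\sqrt\epsilon+2\eta).$$

For (b), (8) and (9) give $|\phi|\lesssim Q^\sharp v$ on $U_{S'}$. Insert (12), and apply Lemma 3.2 and (13).

For (c), the bounds of Step 1 and (8) give

$$\langle|\phi|,|\phi'|\rangle\le b^2\langle v,R^2v'\rangle\lesssim\langle v,Q^\sharp v'\rangle.$$

By (12) for $v$ and $v'$, the last expression is at most $100\sup_{k\ge1}\langle\Theta_S,(Q^\sharp)^k\Theta_{S'}\rangle$. Lemma 3.2 and (13), used in both directions, finish the proof. $\square$

### A.6 Proof of Lemma 3.5

Let $\phi$ be a normalized eigenfunction of $H$ with eigenvalue at most $E+1/\beta$. Apply (9) with $S'=\emptyset$, and Lemma 3.3 with the set of all wells. This gives $\|\mathbf 1_{\mathcal B}\phi\|\le\Lambda\sqrt\epsilon$.

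For any set $I$ of wells, define $\vartheta=\frac\pi2\min\{1,(f-b+2\gamma)_+/\gamma\}$ on $W_I$, and $\vartheta=\pi/2$ elsewhere. Let $\chi=\cos\vartheta$ and $\chi'=\sin\vartheta$. Then $\chi$ has compact support in $W_I$, and $\chi'$ vanishes on $W_I\setminus\mathcal B$. By (4), $h^2\|\nabla\vartheta\|^2\le\gamma\mathbf 1_{\mathcal B}$.

Let $\psi$ be a unit vector in the span of $r$ orthonormal eigenfunctions as above. The IMS formula gives, in the sense of quadratic forms,

$$\langle\chi\psi,H\chi\psi\rangle+\langle\chi'\psi,H\chi'\psi\rangle=\langle\psi,H\psi\rangle+h^2\!\int\|\nabla\vartheta\|^2|\psi|^2\le\langle\psi,H\psi\rangle+r\gamma\Lambda^2\epsilon.\tag{14}$$

Let $r_0\le e^2Z$ be the number of Dirichlet eigenvalues below $E+2/\beta$. Suppose that $H$ has $r_0+1$ eigenvalues in $(-\infty,E+1/\beta]$. Take $I$ to be the set of all wells and $r=r_0+1$. For large $c_0$, the right side of (14) is less than $E+2/\beta$.

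The function $\chi'\psi$ is supported in $\mathcal B$, where $V\ge E+2/\beta$. Therefore $\langle\chi\psi,H\chi\psi\rangle<(E+2/\beta)\|\chi\psi\|^2$ for every unit $\psi$ in the span. In particular, $\psi\mapsto\chi\psi$ is injective there. Since $V\ge f$, min–max gives $r_0+1$ Dirichlet eigenvalues below $E+2/\beta$, a contradiction. $\square$

### A.7 Proof of Theorem 3.1

Lemma 3.5 applies to each of $H$, $H_S$ and $H_{S'}$. So $[E,E+1/\beta]$ contains an interval $(E_*,E_*+g)$, with $g=1/(24\beta\Lambda)$, that meets none of their spectra. Note that $b/g\lesssim1$.

Let $\Pi,\Pi_S,\Pi_{S'}$ be their spectral projections onto $(-\infty,E_*]$. Each has rank at most $e^2\Lambda$. Write $\rho=\sqrt{p(S,S')p(S',S)}$, and write $B\approx B'$ for $\|B-B'\|\lesssim\sqrt\epsilon$.

**Step 1: the two groups span $\mathcal F$.** Proposition 3.2(a) gives $\mathbf 1_{W_S}\Pi_S\approx\Pi_S$ and $\mathbf 1_{W_{S'}}\Pi_{S'}\approx\Pi_{S'}$. Hence $\Pi_S\Pi_{S'}\approx0$.

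If $H_S\phi=\lambda\phi$ with $\|\phi\|=1$ and $\lambda\le E_*$, then $(H-\lambda)\phi=-w\mathbf 1_{W_{S'}}\phi$ has norm $\lesssim b\sqrt\epsilon$. The gap $g$ then gives $\Pi\Pi_S\approx\Pi_S$. Likewise $\Pi\Pi_{S'}\approx\Pi_{S'}$. Thus the map

$$\iota:\operatorname{Ran}\Pi_S\oplus\operatorname{Ran}\Pi_{S'}\to\mathcal F,\qquad\iota(\phi,\phi')=\Pi(\phi+\phi'),$$

satisfies $\iota^*\iota\approx1$.

Apply (14) with $I=S$ to a unit vector $\psi\in\mathcal F$. Since $\chi$ vanishes on $W_{S'}$ and $\chi'$ vanishes on $U_S$,

$$\langle\chi\psi,H_S\chi\psi\rangle+\langle\chi'\psi,H_{S'}\chi'\psi\rangle<E_*+g.$$

Min–max for $H_S\oplus H_{S'}$ gives $\dim\mathcal F\le\operatorname{rank}\Pi_S+\operatorname{rank}\Pi_{S'}$. So $\iota$ is bijective, and $\iota\iota^*\approx1$ on $\mathcal F$.

Define the following operators on $\mathcal F$:

$$X=\Pi\Pi_S\Pi,\qquad X'=\Pi\Pi_{S'}\Pi,\qquad Y=X+X'=\iota\iota^*,\qquad M=XY^{-1}.$$

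Then $\Pi\approx\Pi_S+\Pi_{S'}$. Consequently $\mathbf 1_{W_S}\Pi\approx\Pi_S\approx M\Pi$ and $\mathbf 1_{(W_S\cup W_{S'})^c}\Pi\approx0$. For large $c_0$, these are the two localization bounds of the theorem.

**Step 2: the off-diagonal blocks.** Let $\phi\in\operatorname{Ran}\Pi_S$ and $\phi'\in\operatorname{Ran}\Pi_{S'}$ be normalized eigenfunctions, with eigenvalues $\lambda$ and $\lambda'$. Let $F$ be a $C^2$ function on $[0,\infty)$ that is bounded together with its first two derivatives. Newton's formula with divided differences reads

$$F(t)=F(\lambda)+F[\lambda,\lambda'](t-\lambda)+(t-\lambda')F[\lambda,\lambda',t](t-\lambda).$$

Substituting $t=H$ gives

$$|\langle\phi',F(H)\phi\rangle|\le\big(\|F\|_\infty+b\|F'\|_\infty\big)\langle|\phi'|,|\phi|\rangle+\tfrac12b^2\|F''\|_\infty\,\|\mathbf 1_{U_S}\phi'\|\,\|\mathbf 1_{U_{S'}}\phi\|.$$

Let $F_0$ be a smooth step that equals 1 up to $E_*$ and 0 from $E_*+g$ on. Let $F_1(t)=tF_0(t)/b$. We can choose $F_0$ so that both functions satisfy $\|F^{(i)}\|_\infty\lesssim b^{-i}$ for $i=0,1,2$. Moreover, $F_0(H)=\Pi$ and $F_1(H)=H\Pi/b$. Parts (b) and (c) of Proposition 3.2 and the rank bounds now give

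$$\|XX'\|\lesssim\rho,\qquad\|XHX'\|\lesssim b\rho.$$

**Step 3: the commutator.** Since $1-M=X'Y^{-1}$, the operators

$$N_0=M^*(1-M)=Y^{-1}XX'Y^{-1},\qquad N_1=M^*H(1-M)=Y^{-1}XHX'Y^{-1}$$

satisfy $\|N_0\|\lesssim\rho$ and $\|N_1\|\lesssim b\rho$. Subtracting adjoints gives $N_0-N_0^*=M^*-M$ and $N_1-N_1^*=M^*H-HM$. Hence

$$MH-HM=(N_1-N_1^*)-(N_0-N_0^*)H.$$

Since $\|H|_{\mathcal F}\|\le b$, this has norm $\lesssim b\rho$. $\square$

## Appendix B. Technical Details for the Comparisons

### B.1 Proof of Theorem 4.2

Consider the grid of pairs $(h,E)$ with $h^2=h_0^2(1+1/(\beta b))^{-i}\ge h_1^2$ for integers $i\ge0$, and $E\in\beta^{-1}\mathbb Z\cap(0,b]$. By (3) and (4), $h_0\le D\sqrt b$. Hence $\ln(h_0/h_1)\le\Lambda$, and the grid has $\Lambda^{O(1)}$ points.

Run $\mathrm{PBH}(\theta)$ for all pairs together. Each pair keeps its own list, capped at $4e^6\Lambda$ entries, and every visited well is tested for every list. For a pair that satisfies Assumption 2.2, the cap excludes no well.

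Let $S_*$ be the set of all visited wells. The proof of Proposition 3.1 shows that, with probability at least $0.9$, no arc of $\mathcal G_\theta$ leaves $S_*$ for any such pair. Assume this, and suppose that $S_*$ misses a well $k$ with $\|\mathbf 1_{W_k}\psi_{h_1}\|\ge1/\Lambda$.

The function $a(h)=\|\mathbf 1_{W_{S_*}}\psi_h\|^2$ is continuous, because the ground state is simple and isolated. It satisfies $a(h_0)\ge\Lambda^{-2}$ and $1-a(h_1)\ge\Lambda^{-2}$. Hence some $h'\in[h_1,h_0]$ has $a(h')(1-a(h'))\ge\Lambda^{-2}/2$. Write $\psi=\psi_{h'}$.

Choose a grid value $h\ge h'$ with $\kappa=(h/h')^2\le1+1/(\beta b)$. The operator

$$H=\kappa H(h')=-h^2\Delta+\kappa f$$

has potential at least $f$, ground state $\psi$, and gap at least $g_{\min}$. Its ground energy $\lambda$ is at most $\kappa E_0(h)\le E_0(h)+1/\beta$.

Choose a grid energy $E\in[E_0(h)+1/\beta,E_0(h)+2/\beta]$. The pair $(h,E)$ satisfies Assumption 2.2. Apply Theorem 3.1, with $S$ the set of its active wells that lie in $S_*$. Then $\psi\in\mathcal F$, and

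$$\|(M-\mathbf 1_{W_{S_*}})\psi\|\le2\Lambda^{-2},\qquad\|[H,M]\|\lesssim b\sqrt\theta.$$

The component of $\mathbf 1_{W_{S_*}}\psi$ orthogonal to $\psi$ has norm $\sqrt{a(h')(1-a(h'))}$. So the corresponding component of $M\psi$ has norm at least $1/(2\Lambda)$. Therefore

$$\frac{g_{\min}}{2\Lambda}\le\|(H-\lambda)M\psi\|=\|[H,M]\psi\|\lesssim b\sqrt\theta.$$

This is impossible for $\theta=\Lambda^{-c}(2+b/g_{\min})^{-2}$ with $c$ large. $\square$

### B.2 Proof of Theorem 4.3

**The landscape.** Let $d=2m$, and write points as $(x,y)\in\mathbb R^m\times\mathbb R^m$. Set

$$h=1,\qquad b=10m,\qquad\gamma=m,\qquad\beta=m^2,\qquad E=2m+1/\beta.$$

Fix $y_0$ with $\|y_0\|=10\sqrt m$. For $\|v\|=m$ and a parameter $s$ with $|2ms-2m|\le1/(2\beta)$, let

$$q_-=m^{-2}\|x\|^2+(2-1/m)^2\|y\|^2,\qquad q_+=s^2\big(\|x-v\|^2+\|y-y_0\|^2\big).$$

Choose a smooth nondecreasing function $\sigma$ with $\sigma(t)\le t$ everywhere, $\sigma(t)=t$ for $t\le b$, and $\sigma(t)=2b$ for $t\ge3b$. The sets $\{q_\pm\le3b\}$ are disjoint, so $f_v=\sigma(\min\{q_-,q_+\})$ is smooth. Its wells are $W_\pm=\{q_\pm<b\}$. Let

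$$H=-\Delta+f_v,\qquad H_-=-\Delta+\sigma(q_-),\qquad u=H_--H=2b-\sigma(q_+)\ge0.$$

The oscillators $-\Delta+q_-$ and $-\Delta+q_+$ have Gaussian ground states $\varphi_-$ and $\varphi_+$, with energies $2m$ and $2ms$. Their level spacings are at least $2/m$ in each coordinate. Their eigenvalues bound the Dirichlet eigenvalues from below, so $Z=O(1)$.

Also $G=4\sqrt b$ and $D=O(m^{3/2})$. For large $m$, both $f_v$ and $\sigma(q_-)$ therefore satisfy the assumptions with $\Lambda=10m^3$. By Lemma 3.5, $H$ has at most two eigenvalues in $(-\infty,2m+2/\beta]$, and $H_-$ has at most one.

**The classical lower bound.** Let $v$ be uniform on its sphere, and fix a point $(x,y)$. If $q_+(x,y)\le3b$, then $\|x-v\|\le6\sqrt m$. The angle between $x$ and $v$ is then at most $\arcsin(6/\sqrt m)$. A spherical cap of angle $\vartheta\le\pi/2$ in $\mathbb R^m$ has normalized measure at most $\sin^{m-1}\vartheta$. Thus

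$$\Pr_v[q_+(x,y)\le3b]\le\xi:=(6/\sqrt m)^{m-1}=m^{-m/2}e^{O(m)}.\tag{15}$$

An algorithm behaves identically on $f_v$ and on $\sigma(q_-)$ until it queries a point of $\{q_+\le3b\}$. Count its output as one more query. With $k$ queries it then succeeds with probability at most $(k+1)\xi$. This proves part 2.

**Resonance.** Write $\simeq$ for equality up to $e^{-\Omega(m)}$. Under the density $\varphi_\pm^2$, the variable $q_\pm$ is a sum of squared standard normals. Its coefficients lie in $[0,1]$ and have total at most $1.1m$. So $\mathbb E\,e^{q_\pm/4}\le e^{0.55m}$.

Since $|f_v-q_\pm|\le q_\pm\mathbf 1_{q_\pm>b}$ and $b=10m$, it follows that

$$\mathbf 1_{W_\pm}\varphi_\pm\simeq\varphi_\pm,\qquad H\varphi_-\simeq2m\varphi_-,\qquad H\varphi_+\simeq2ms\varphi_+.$$

In the same way, $H_-\varphi_-\simeq2m\varphi_-$.

Hence $H$ has exactly two eigenvalues $E_0<E_1$ in $(-\infty,2m+2/\beta]$. Their eigenfunctions $\psi_0>0$ and $\psi_1$ span a space exponentially close to the span of $\varphi_\pm$. On this space, $H\simeq\operatorname{diag}(2m,2ms)$.

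At one end of the range of $s$ we have $\psi_0\simeq\varphi_+$, and at the other end $\psi_0\simeq\varphi_-$. By continuity, some $s$ gives $\langle\psi_0,\varphi_-\rangle=\langle\psi_0,\varphi_+\rangle$. Fix this $s$. By rotational symmetry, it works for every $v$.

With a suitable sign for $\psi_1$, we now have $\varphi_\mp\simeq(\psi_0\pm\psi_1)/\sqrt2$, and $E_1\le E$. So $\Phi=\varphi_-$ satisfies (6). Uniformly in $t$,

$$\|\mathbf 1_{W_+}e^{-itH}\Phi\|^2\simeq\sin^2\big((E_1-E_0)t/2\big).$$

Its average over $[0,T]$, with $T=\pi/(E_1-E_0)$, is $1/2-o(1)$. It remains to bound the splitting from below.

**The splitting.** Let $\phi>0$ be the ground state of $H_-$, with energy $\mu$. Then $\phi\simeq\varphi_-$ and $\mu\simeq2m$. Since $\sigma(q_-)\le q_-$, Feynman–Kac at time $t=m^3+1$ gives

$$\phi\ge e^{t(\mu-2m)}e^{-t(-\Delta+q_--2m)}\phi\ge\tfrac12\varphi_--2e^{2m-2m^2}.$$

In the second step, the component of $\phi$ orthogonal to $\varphi_-$ decays in $L^2$ by $e^{-2m^2}$ during time $m^3$. The remaining unit of time maps $L^2$ to $L^\infty$ with norm at most $e^{2m}$.

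On $W_+$ we have $\|x\|\le2m$ and $\|y\|\le14\sqrt m$. The formula for the Gaussian $\varphi_-$ therefore gives $\phi\ge m^{-m/4}e^{-O(m)}$ on $W_+$. Also $u\ge b$ there. Since $\varphi_+\le1$, we have $\int_{W_+}\psi_0\ge\langle\psi_0,\mathbf 1_{W_+}\varphi_+\rangle\ge1/2$. Thus

$$(\mu-E_0)\langle\psi_0,\phi\rangle=\langle\psi_0,u\phi\rangle\ge m^{-m/4}e^{-O(m)}.\tag{16}$$

As $0<\langle\psi_0,\phi\rangle\le1$, the same lower bound holds for $\mu-E_0$.

The function $\phi$ is invariant under rotations of $x$. By (15), $\langle\phi,u\phi\rangle\le2b\xi$ and $\|u\phi\|^2\le4b^2\xi$.

Split $\phi=\phi_\parallel+\phi_\perp$, where $\phi_\parallel$ is its projection onto the span of $\psi_0$ and $\psi_1$. On the orthogonal complement, the spectrum of $H-\mu$ lies above $1/\beta$. So

$$\langle\phi_\perp,(H-\mu)\phi_\perp\rangle\le\beta\|(H-\mu)\phi\|^2=\beta\|u\phi\|^2.$$

Since $\langle\phi,(H-\mu)\phi\rangle=-\langle\phi,u\phi\rangle$, we obtain

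$$(E_1-\mu)\|\phi_\parallel\|^2\ge\langle\phi_\parallel,(H-\mu)\phi_\parallel\rangle\ge-(2b+4\beta b^2)\,\xi.$$

Now $\|\phi_\parallel\|\simeq1$, so $E_1-\mu\ge-m^{-m/2}e^{O(m)}$. Together with (16), this gives $E_1-E_0\ge m^{-m/4}e^{-O(m)}$. Hence $T\le d^{d/8}e^{O(d)}$, which proves part 1. $\square$

## References

[AA17] E. Andriyash and M. H. Amin. Can quantum Monte Carlo simulate quantum annealing? arXiv:1703.09277.

[AC11] B. Andrews and J. Clutterbuck. Proof of the fundamental gap conjecture. *J. Amer. Math. Soc.* 24, 2011.

[BHMT02] G. Brassard, P. Høyer, M. Mosca and A. Tapp. Quantum amplitude amplification and estimation. *Contemp. Math.* 305, 2002.

[BL76] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22, 1976.

[CG04] A. M. Childs and J. Goldstone. Spatial search by quantum walk. *Phys. Rev. A* 70, 2004.

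[CH16] E. Crosson and A. W. Harrow. Simulated quantum annealing can be exponentially faster than classical simulated annealing. *FOCS*, 2016.

[FG98] E. Farhi and S. Gutmann. Analog analogue of a digital quantum computation. *Phys. Rev. A* 57, 1998.

[GHV21] A. Gilyén, M. B. Hastings and U. Vazirani. (Sub)exponential advantage of adiabatic quantum computation with no sign problem. *STOC*, 2021.

[HF13] M. B. Hastings and M. H. Freedman. Obstructions to classically simulating the quantum adiabatic algorithm. *Quantum Inf. Comput.* 13, 2013.

[HOA+25] D. Herman et al. Mechanisms for quantum advantage in global optimization of nonconvex functions. arXiv:2510.03385.

[HS84] B. Helffer and J. Sjöstrand. Multiple wells in the semi-classical limit I. *Comm. Partial Differential Equations* 9, 1984.

[IGP+18] E. M. Inack, G. Giudici, T. Parolini, G. Santoro and S. Pilati. Understanding quantum tunneling using diffusion Monte Carlo simulations. *Phys. Rev. A* 97, 2018.

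[IMS+16] S. V. Isakov et al. Understanding quantum tunneling through quantum Monte Carlo simulations. *Phys. Rev. Lett.* 117, 2016.

[LSL23] Y. Liu, W. J. Su and T. Li. On quantum speedups for nonconvex optimization via quantum tunneling walks. *Quantum* 7, 2023. arXiv:2209.14501.

[LV06] L. Lovász and S. Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. *FOCS*, 2006.

[LV07] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30, 2007.

[LWWZ25] J. Leng, K. Wu, X. Wu and Y. Zheng. (Sub)exponential quantum speedup for optimization. arXiv:2504.14841.

[SHO+26] J. Shen et al. From quantum tunneling to classical optimization through instantons. arXiv:2610.06797.

[Sim79] B. Simon. *Functional Integration and Quantum Physics.* Academic Press, 1979.

[Sim83] B. Simon. Semiclassical analysis of low lying eigenvalues I. *Ann. Inst. H. Poincaré A* 38, 1983.

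[Sze04] M. Szegedy. Quantum speed-up of Markov chain based algorithms. *FOCS*, 2004.

[WD97] D. J. Wales and J. P. K. Doye. Global optimization by basin-hopping and the lowest energy structures of Lennard-Jones clusters containing up to 110 atoms. *J. Phys. Chem. A* 101, 1997.
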